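# SOLVING FINITE SYSTEMS UNDER THE CENTER-LIPSCHITZ CONDITION: THE OPTIMAL SUPERLINEAR EXPONENT FOR ALMOST EVERY RIGHT-HAND SIDE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified Newton's method converges linearly under a center-Lipschitz condition with $\ell_0\eta<1/2$. For finite systems we obtain an explicit superlinear rate from these hypotheses alone. A randomized variant, which evaluates no derivative except $F'(x_0)$, keeps the linear error bound for every admissible right-hand side. For almost every one, its error after $n$ evaluations of $F$ is almost surely at most $n^{-(1/2-o(1))n}$. The same rate holds in Banach spaces, for interior solutions outside a shy set, under an additional condition of rapid finite-rank approximation. If the derivative of a finite system also has Lipschitz constant $\ell=\kappa\ell_0$, then for most right-hand sides a Kantorovich test for switching to Newton's method is passed within $(2+o(1))\ln\kappa/\ln\ln\kappa$ steps as $\kappa\to\infty$. The earlier bound is of order $\ln\kappa$. No method using values of $F$ and $F'$ can improve the constants $1/2$ and $2$, or dispense with the exceptional set.

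**MSC 2020.** 65H10, 65J15, 65Y20, 47H10, 49M15.

**Keywords.** Banach space, modified Newton's method, center-Lipschitz condition, superlinear convergence, divided difference, square function.

## 1. INTRODUCTION

We consider the approximation of a locally unique solution $x^*$ of the equation

$$F(x)=b,\tag{1}$$

where $X,Y$ are real Banach spaces, $D\subseteq X$ is open and convex, and $F\colon D\to Y$ is Fréchet-differentiable. Open and closed balls are denoted by $U$ and $\overline U$. Two classical iterations for (1) are Newton's method

$$x_{n+1}=x_n-F'(x_n)^{-1}(F(x_n)-b)\tag{2}$$

and the modified Newton's method

$$y_{n+1}=y_n-F'(x_0)^{-1}(F(y_n)-b),\qquad y_0=x_0.\tag{3}$$

Argyros [1] studied (3) under the following hypotheses, with $\eta,\ell_0>0$:

$$F'(x_0)^{-1}\in L(Y,X),\qquad \|F'(x_0)^{-1}(F(x_0)-b)\|\le\eta,\tag{4}$$

$$\|F'(x_0)^{-1}[F'(x)-F'(x_0)]\|\le\ell_0\|x-x_0\|\quad(x\in D),\tag{5}$$

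$$h=\ell_0\eta<\tfrac12,\qquad \overline U(x_0,s^*)\subseteq D,\tag{6}$$

where

$$q=1-\sqrt{1-2h},\qquad s^*=q/\ell_0,\qquad \sigma=1-q.$$

We call $b$ *admissible* if it satisfies (4). By [1, Theorem 5], method (3) converges linearly with ratio $q$. To obtain faster convergence, [1, Proposition 8] adds the Lipschitz condition

$$\|F'(x_0)^{-1}[F'(x)-F'(y)]\|\le\ell\|x-y\|\quad(x,y\in D)\tag{7}$$

and switches to (2) after $N$ steps. For fixed $h$ and $\kappa=\ell/\ell_0\to\infty$, that result gives $N\sim\ln\kappa/\ln(1/q)$.

Later criteria for quadratic convergence, such as [2], [3], use smaller constants but still require a two-point condition like (7). Newton's method has also been studied under (5) alone [8], [7]. The theorem in [7] requires $h\le3-2\sqrt2$ and gives a linearly convergent majorant. Continuity of $F'$ at $x^*$ gives local superlinear convergence, but no rate [15]. Local rates of the type $n^{-n/2}$ are known for quasi-Newton methods [12], [16], under Lipschitz-type conditions on the derivative at or near the solution. Average-case bounds for smooth random scalar functions are given in [14].

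Here we ask how fast (1) can be solved when nothing beyond (5) is known about the continuity of $F'$. In infinite dimensions we need one more hypothesis: there are bounded linear projections $\Pi_j$ on $X$, of finite ranks $1\le d_1\le d_2\le\cdots$, such that

$$\|(I-\Pi_j)F'(x_0)^{-1}[F'(x)-F'(x_0)]\|\le2^{-j}\quad(x\in\overline U(x_0,s^*),\ j\ge1).\tag{8}$$

If $\dim X<\infty$, then (8) holds with $\Pi_j=I$, and our hypotheses are exactly those of [1, Theorem 5].

We construct a randomized variant of (3) that costs $1+o(1)$ evaluations of $F$ per step and always satisfies the error bound of [1]. If $d_j=2^{o(j)}$, its error after $n$ evaluations is almost surely at most $n^{-(1/2-o(1))n}$, provided that $x^*$ lies in $U(x_0,s^*)$ and avoids a negligible set (Theorem 4). For finite systems this covers almost every admissible $b$, and a corresponding probability estimate is uniform in $F$. As a consequence, when such a system satisfies (7), the switch to (2) can be made within $(2+o(1))\ln\kappa/\ln\ln\kappa$ steps for most $b$ (Proposition 6). Matching lower bounds are proved in Theorem 9. These results are asymptotic, and their constants are too large to predict behavior at ordinary machine precision.

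Several ingredients are borrowed. Periodic renewal of a frozen difference Jacobian goes back to Shamanskii [17] and Brent [4]. Shroff and Keller [18] apply Newton steps on a finite-dimensional subspace and fixed-point steps on its complement. Lemma 2 is a version of Dorronsoro's estimate [6], according to which a Lipschitz map is nearly affine at most points and scales. We know of no earlier use of that estimate to obtain a convergence rate for solving equations.

## 2. SEMILOCAL CONVERGENCE ANALYSIS

Put

$$P(x)=x-F'(x_0)^{-1}(F(x)-b),\qquad \rho(x)=\|x-P(x)\|.$$

We start from the following result, applied to $F-b$.

**THEOREM 1** ([1, Theorem 5 and its proof]). *Assume (4)–(6). Then $P$ maps $\overline U(x_0,s^*)$ into itself and is a contraction there with constant $q$. Equation (1) has exactly one solution $x^*$ in this ball, and $\|y_n-x^*\|\le q^n\eta/\sigma$.*

The method and the proofs are written in normalized variables. Replace $F$ by
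$$x\mapsto\ell_0F'(x_0)^{-1}[F(x_0+x/\ell_0)-F(x_0)]$$
and transform $b$ accordingly. Then
$$Y=X,\quad x_0=0,\quad F(0)=0,\quad F'(0)=I,\quad \ell_0=1,\quad \eta=h.$$
Set $\Omega=\overline U(0,q)$ and $G(x)=x-F(x)$, so that $P=G+b$. For $x\in\Omega$ we have

$$\sigma\|x-x^*\|\le\rho(x)\le2\|x-x^*\|,\qquad \rho(P(x))\le q\rho(x).\tag{9}$$

Moreover $\|G(x)\|\le\|x\|^2/2$ and $h=q-q^2/2$, whence

$$\|b\|\ge\|x^*\|-\tfrac12\|x^*\|^2\ge h-(q-\|x^*\|).\tag{10}$$

**The method.** A *plain step* is $z_{k+1}=P(z_k)$. Start with $z_0=0$ and two plain steps. Stage $j\ge1$ produces the iterates $z_k$ with $2^j<k\le2^{j+1}$.

Within stage $j$, write $\Pi=\Pi_j$, $d=d_j$ and $V=\Pi X$. Choose an Auerbach basis $e_1,\dots,e_d$ of $V$, so that

$$\max_l|t_l|\le\Big\|\sum_lt_le_l\Big\|\le\sum_l|t_l|.$$

Let $Q=\{\sum_l t_le_l:\max_l|t_l|\le1\}$. Integrals over $Q$ refer to its uniform probability measure. Let $m$ be the power of two in $[jd,2jd)$, and put

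$$\mu=m^82^{-j/2},\qquad \lambda=m^{-2}\min\{1,\mu\}.$$

If $m>2^j$, the stage consists of plain steps. Otherwise it consists of $2^j/m$ *cycles* of $m$ iterates each. A cycle starting at $z_k$ uses fresh independent vectors $\xi_0,\dots,\xi_m$, uniform on $Q$, as follows.

1. Let $r$ be the least integer power of two with $r\ge\rho(z_k)/\sigma$. Put $r_i=\lambda^ir$, $R=(d+1)r$, $c_0=P(z_k)$ and $w_0=c_0+d\,r\,\xi_0$.

2. Define a linear map $B\colon V\to V$ by
$$Be_l=R^{-1}\Pi[P(w_0+Re_l)-P(w_0)].$$

3. For $i=1,\dots,m$ compute
$$c_i=w_{i-1}-(I-B\Pi)^{-1}(w_{i-1}-P(w_{i-1})),\qquad w_i=c_i+d\,r_i\,\xi_i,\tag{11}$$
and accept $z_{k+i}=w_i$ if $\rho(w_i)\le q^i\rho(z_k)$.

4. As soon as a required evaluation point lies outside $\Omega$, or $I-B$ is singular, or an acceptance test fails, complete the cycle by plain steps from the last iterate.

Note that $(I-B\Pi)^{-1}=(I-\Pi)+(I-B)^{-1}\Pi$. If a cycle would start with $\rho(z_k)=0$, all later iterates are set equal to $z_k=x^*$.

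Call a stage *active* if $\mu\le1$. In that case $m^{16}\le2^j$ and $\lambda=m^62^{-j/2}$.

We next measure how far $G$ is from being affine. Fix an active stage. By (8), the maps $(I-\Pi)G$ and $g=\Pi G$ have Lipschitz constants at most $2^{-j}$ and $q+2^{-j}$ on $\Omega$. Extend each coordinate of $g$ to a $2$-Lipschitz function on $X$.

For $x\in X$ and $R>0$, let $A_R(x)\colon V\to V$ be the derivative at $v=0$ of $v\mapsto\int_Qg(x+v+Ru)\,du$. Its columns are differences of the means of $g$ over opposite faces of $x+RQ$, divided by $2R$. Thus it exists and is continuous in $x$. For $0<t\le1$ and $u,v\in Q$, define

$$\Delta_R(x;t,u,v)=\frac{g(x+Ru+tRv)-g(x+Ru)}{tR}-A_R(x)v,$$

$$S_R(x)=\sum_{l=1}^d\sum_\pm\int_Q\|\Delta_R(x;1,u,\pm e_l)\|^2du+\sum_{i=0}^{m-1}\int_Q\|\Delta_R(x;\lambda^i,0,v)\|^2dv.$$

Below, $\sum_R$ runs over all numbers $R=(d+1)2^p\le4^{-j}$ with $p\in\mathbf Z$. The set

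$$E_j=\Big\{x\in X:\sum_RS_R(x)>m^6\Big\}$$

is open and does not depend on $b$.

**LEMMA 2.** *Let stage $j$ be active, and let $\nu_j$ be the uniform probability measure on $2^{-j}Q$. Then $\nu_j(E_j-a)\le650\,j^{-3}$ for every $a\in X$.*

*Proof.* Identify $V$ with $\mathbf R^d$ through its basis. Let $f$ be one coordinate of $v\mapsto g(a+v)$ on $2^{-j}Q$, extended to a periodic function by repeated reflection in the faces. Then $|\nabla f|_2^2\le4d$ almost everywhere.

Define $\Delta^f_R$ and $S^f_R$ as above, with $f$ in place of $g$. Both $Q$ and $\{\pm e_l\}$ are invariant under sign changes of coordinates, so $S_R^f$ has the same reflection symmetries as $f$. Its mean over $2^{-j}Q$ therefore equals its mean over a period cell.

The Fourier coefficient of $\Delta^f_R(\cdot\,;t,u,v)$ at frequency $\omega$ is $\hat f(\omega)$ multiplied by

$$M_R(\omega)=\mathrm i(\omega\cdot v)\left[\int_0^1\mathrm e^{\mathrm iR\omega\cdot(u+\theta tv)}d\theta-\prod_{l=1}^d\frac{\sin R\omega_l}{R\omega_l}\right].$$

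This vanishes at $\omega=0$. Otherwise let $W=\sum_l|\omega_l|$, so that $|\omega\cdot v|\le W$. The two terms in the bracket have modulus at most $1$, and they differ from $1$ by at most $2RW$ and $RW$, respectively. After multiplication by $\omega\cdot v$, they have modulus at most $2/(tR)$ and $d/R$. Hence

$$|M_R(\omega)|\le3W\min\Big\{RW,\ 1,\ \frac d{tRW}\Big\}.$$

The values of $R$ form a geometric progression with ratio $2$, and each $t$ occurring in $S_R$ is at least $\lambda^m\ge2^{-jm/2}$. Consequently

$$\sum_R|M_R(\omega)|^2\le9W^2\big(\log_2(d/t)+4\big)\le54\,d\,j\,m\,|\omega|_2^2.$$

By Parseval's identity, the mean of $\sum_R|\Delta_R^f|^2$ over a period cell is at most $216\,d^2jm$.

There are at most $3m$ terms in $S_R^f$, and there are $d$ coordinates $f$. The squared norm of a vector of $V$ is at most $d$ times the sum of its squared coordinates. Thus, for $v\in(2^{-j}-2\cdot4^{-j})Q$, where the reflections play no role,

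$$\sum_RS_R(a+v)\le d\sum_f\sum_RS_R^f(v).$$

The right side has $\nu_j$-mean at most $648\,d^4jm^2\le648\,m^6j^{-3}$. The omitted boundary layer has $\nu_j$-measure at most $2d\,2^{-j}\le2j^{-3}$. Markov's inequality gives the assertion. $\square$

Call a cycle starting at $z_k$ *good* if $\rho(z_{k+i})\le\mu^i\rho(z_k)$ for $1\le i\le m$, and *bad* otherwise. Call stage $j$ *successful* if it is not active, or if it has at most $2^j/(jm)$ bad cycles. Choose $j_0$, depending only on $h$, so that for all $j\ge j_0$

$$\sigma j\ge14,\qquad \sigma qj^2\ge12,\qquad q^j\le\tfrac12,\qquad 4\cdot8^jq^{2^j}\le\sigma.\tag{12}$$

**LEMMA 3.** *All iterates lie in $\Omega$ and satisfy $\rho(z_k)\le q^k\eta$. If stage $j\ge j_0$ is active, $\|x^*\|\le q-2^{-j}$ and $x^*\notin E_j$, then this stage is successful with probability at least $1-3j^{-2}$.*

*Proof.* By (9) and the acceptance test, every cycle stays in $\Omega$ and satisfies $\rho(z_{k+i})\le q^i\rho(z_k)$. Together with (9) for the plain steps, this proves the first assertion.

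Consider a cycle of stage $j$ with $\rho(z_k)>0$, and condition on everything that precedes it. By (12),
$$R\le4d\,q^{2^j}/\sigma\le4^{-j}.$$
Since $d\le2^{j/16}$, it follows that $\overline U(x^*,3dR)\subseteq\Omega$. Therefore $A=A_R(x^*)$ satisfies $\|A\|\le q+2^{-j}$. Also $g$ is $1$-Lipschitz on $\Omega$. Put

$$\tau=\frac\lambda{jd^2},\qquad\text{so that}\qquad \tau\lambda=\frac{m^{12}2^{-j}}{jd^2}\ge3d^22^{-j}.$$

We shall propagate the inequalities

$$\|\Pi(c_i-x^*)\|\le r_i,\qquad\|(I-\Pi)(c_i-x^*)\|\le\tau r_i.\tag{13}$$

They hold for $i=0$, because $c_0-x^*=G(z_k)-G(x^*)$ and $\|z_k-x^*\|\le r$.

Suppose (13) holds for some $i$, and put $v_i=\Pi(w_i-x^*)/(\lambda^iR)$. Given $\xi_0,\dots,\xi_{i-1}$, the vector $v_i$ is uniform on a translate of $\frac d{d+1}Q$ contained in $Q$. Its density is thus at most $(1+1/d)^d<3$. Moreover

$$\|w_i-x^*-\lambda^iRv_i\|\le\tau r_i,\qquad \|w_i-x^*\|\le\min\{3d^2r_i,\ 2dR\}.\tag{14}$$

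In particular, $w_i$ and the points $w_0+Re_l$ lie in $\Omega$.

Now consider, in this order, the conditions

$$\|\Delta_R(x^*;1,v_0,e_l)\|\le\tau\quad(1\le l\le d),\tag{15}$$

$$\|\Delta_R(x^*;\lambda^i,0,v_i)\|\le\tau\quad(0\le i<m).\tag{16}$$

From (14) and (15) we get $\|(B-A)e_l\|\le\tau+2\tau r/R\le2\tau$. Hence $\|(B-A)v\|\le2d\tau\le2/j$ for $v\in Q$. Since $Q$ contains the unit ball of $V$, (12) gives
$$\|B\|\le1-\sigma/2,\qquad \|(I-B)^{-1}\|\le2/\sigma.$$

Assume also (13) and (16) for the index $i$. By (11),

$$(I-B\Pi)(c_{i+1}-x^*)=G(w_i)-G(x^*)-B\Pi(w_i-x^*).$$

Applying $I-\Pi$ and using (14), we obtain

$$\|(I-\Pi)(c_{i+1}-x^*)\|\le3d^22^{-j}r_i\le\tau r_{i+1}.$$

Applying $\Pi$, we obtain

$$(I-B)\Pi(c_{i+1}-x^*)=g(w_i)-g(x^*+\lambda^iRv_i)+\lambda^iR\big[\Delta_R(x^*;\lambda^i,0,v_i)+(A-B)v_i\big].$$

The right side has norm at most
$$[1+(d+1)(1+2d)]\tau r_i\le7d^2\tau r_i=7r_{i+1}/j.$$
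Since $\sigma j\ge14$, (13) follows for $i+1$.

Whenever (13) holds with $i\ge1$, relations (9), (12) and (14), together with $\lambda\le\mu/(jd)^2$, give

$$\rho(w_i)\le\frac{12d^2}\sigma\lambda^i\rho(z_k)\le(q\mu)^i\rho(z_k),$$

so $w_i$ is accepted. The cycle is therefore good unless one of (15), (16) fails.

The density bound for $v_i$ is valid as long as no earlier condition has failed. By Chebyshev's inequality, the probability that a given condition is the first to fail is at most $3\tau^{-2}$ times the corresponding integral in $S_R(x^*)$. Thus the cycle is bad with conditional probability at most $3\tau^{-2}S_R(x^*)$.

Each cycle multiplies $\rho$ by at most $q^m\le1/2$, so different cycles of the stage use different values of $R$. As $x^*\notin E_j$, the expected number of bad cycles is at most

$$\frac{3m^6}{\tau^2}=\frac{3\cdot2^jj^2d^4}{m^6}\le\frac{3\cdot2^j}{j^2m^2}.$$

By Markov's inequality, this number exceeds $2^j/(jm)$ with probability at most $3/(jm)\le3j^{-2}$. $\square$

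A Borel set $E\subseteq X$ is *shy*, or Haar null [5], [9], if some compactly supported probability measure vanishes on every translate of $E$. Shy sets have empty interior. In finite dimensions they are exactly the Borel sets of Lebesgue measure zero.

We can now state the main result, in the original variables.

**THEOREM 4.** *Assume (4)–(6) and (8). For $2^j<k\le2^{j+1}$, $j\ge1$, put $d(k)=d_j$ and*

$$\beta_k=\frac{2000\,(d(k)\log_2k)^8}{\sqrt k}.$$

*(a) For every admissible $b$ and every outcome of the random choices, the sequence $\{z_k\}$ remains in $\overline U(x_0,s^*)$ and satisfies $\|z_k-x^*\|\le q^k\eta/\sigma$. Computing $z_k$ takes at most $k+O(k/\ln k)$ evaluations of $F$, and no derivative except $F'(x_0)$.*

*(b) There is a shy set $E$, independent of $b$, with the following property. If $x^*\in U(x_0,s^*)\setminus E$, then almost surely*

$$\sigma\|z_k-x^*\|\le\rho(z_k)\le\beta_k^{\,k}\,\eta\tag{17}$$

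*for all large $k$. In particular, if $d_j=2^{o(j)}$, the error after $n$ evaluations is at most $n^{-(1/2-o(1))n}$.*

*(c) Let $\dim X=d<\infty$ and $\Pi_j=I$. If $b$ is uniformly distributed on the admissible set, independently of the random choices, then for every $n\ge4$*

$$\Pr\{(17)\text{ holds for all }k\ge n\}\ge1-\frac C{\ln n},$$

*where $C$ depends only on $d$ and $h$. In particular, the conclusion of (b) holds for almost every admissible $b$.*

*Proof.* (a) The error bound follows from Lemma 3 and (9). Besides one evaluation at each iterate, a cycle makes at most $d+2$ evaluations: at $w_0$, at the points $w_0+Re_l$, and at one rejected point. Stage $j$ therefore makes at most $3\cdot2^j/j$ extra evaluations. Their sum over the stages with $2^j<k$ is $O(k/\ln k)$.

(b) In a successful stage $j$,

$$\rho(z_{2^j+i})\le2^{2^{j-1}}\mu^i\rho(z_{2^j})\qquad(0\le i\le2^j).\tag{18}$$

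This is immediate if $\mu>1$. If $\mu\le1$, at most $2^j/j$ iterates belong to bad cycles. In those cycles $\rho$ never exceeds its starting value, and $\mu^{-2^j/j}\le2^{2^{j-1}}$ because $\mu\ge2^{-j/2}$. So (18) holds in this case too.

Suppose that all stages $j\ge J\ge1$ are successful. Let $n_0=2^J$ and $k\ge n_0^2$. The stage containing an index $n\in(n_0,k]$ has
$$\mu\le(2d(k)\log_2k)^8\sqrt{2/n}.$$
Multiplying the estimates (18) gives

$$\rho(z_k)\le\eta\,2^k\big[\sqrt2\,(2d(k)\log_2k)^8\big]^k\sqrt{n_0!/k!}.$$

Since $n_0!\le\mathrm e^k$, $k!\ge(k/\mathrm e)^k$ and $512\sqrt2\,\mathrm e<2000$, we have shown:

$$\text{if all stages }j\ge J\text{ are successful, then (17) holds for all }k\ge4^J.\tag{19}$$

Put $E_j=\emptyset$ for stages that are not active, and let $E=\limsup_jE_j$. Take independent vectors with laws $\nu_j$, one for each active stage, and let $\nu$ be the law of their sum. The $j$th vector has norm at most $2^{-15j/16}$, so $\nu$ is well defined and has compact support. Conditioning on the other summands and using Lemma 2, we get $\nu(E_j-a)\le650j^{-3}$ for every $a$. By the Borel–Cantelli lemma, $\nu(E-a)=0$. Thus $E$ is shy.

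If $\|x^*\|<q$ and $x^*\notin E$, Lemma 3 applies to all but finitely many active stages. By the Borel–Cantelli lemma again, almost surely all but finitely many stages are successful. Now (19) gives (17). The last assertion follows from the count in (a).

(c) Lemma 2 and Fubini's theorem give, for an active stage,

$$\operatorname{vol}(E_j\cap\Omega)=\int_{\|a\|\le2}\nu_j\big((E_j\cap\Omega)-a\big)\,da\le650j^{-3}\operatorname{vol}\overline U(0,2).$$

The map $F$ is $2$-Lipschitz on $\Omega$, so it increases volumes by at most $2^d$. Since $b=F(x^*)$ is uniform on $\overline U(0,h)$,

$$\Pr\{x^*\in E_j\}\le650\,(4/h)^dj^{-3}.$$

By (10), for every $\delta>0$,

$$\Pr\{\|x^*\|>q-\delta\}\le\Pr\{\|b\|>h-\delta\}\le d\delta/h.\tag{20}$$

Take $\delta=2^{-j}$ and apply Lemma 3. Stage $j$ is then unsuccessful with probability at most $C'j^{-2}$, where $C'$ depends only on $d$ and $h$. Sum over $j\ge J=\lfloor\frac12\log_2n\rfloor$ and use (19). The last assertion follows by letting $n\to\infty$ and applying Fubini's theorem. $\square$

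**REMARK 5.** By (10), $x^*\in U(x_0,s^*)$ whenever the inequality in (4) is strict. The solutions belonging to such $b$ form a nonempty open set, so part (b) is not vacuous in infinite dimensions. Its bound is superlinear whenever $d(k)=O(k^\theta)$ with $\theta<1/16$. It improves on (a) only for very large $k$, and we have not tried to optimize the constants $2000$ and $8$.

The estimate in (c) does not involve $\ell$. It therefore also shortens the preparation for Newton's method when (7) is available.

**PROPOSITION 6.** *Assume (4)–(8). Let $N$ be the first index such that*

$$4\ell\rho(z_N)\le\sigma^2,\qquad \overline U\big(z_N,2\rho(z_N)/\sigma\big)\subseteq D.\tag{21}$$

*Then $N$ is finite, and Newton's method started at $z_N$ converges quadratically to $x^*$. In the setting of Theorem 4(c), for every $\varepsilon>0$,*

$$\Pr\Big\{N\le(2+\varepsilon)\frac{\ln\kappa}{\ln\ln\kappa}\Big\}\to1\qquad(\kappa=\ell/\ell_0\to\infty),$$

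*uniformly over all operators with the given $d$ and $h$.*

*Proof.* The index $N$ is finite because $z_k\to x^*$, $\rho(z_k)\to0$ and $D$ is open.

We use the Newton–Kantorovich theorem [11] in the following form. Suppose that $F'(z)^{-1}F'$ is $L$-Lipschitz on $D$, that $\|F'(z)^{-1}(F(z)-b)\|\le\eta'$ with $L\eta'<1/2$, and that $\overline U(z,2\eta')\subseteq D$. Then Newton's method started at $z$ converges quadratically to the only solution in that ball.

By (5) and the Banach lemma, $\|F'(z_N)^{-1}F'(x_0)\|\le1/\sigma$. The theorem thus applies at $z_N$, with $L=\ell/\sigma$ and $\eta'=\rho(z_N)/\sigma$. The limit is $x^*$, since $\|z_N-x^*\|\le\eta'$.

For the last assertion, let $n=\lfloor(2+\varepsilon)\ln\kappa/\ln\ln\kappa\rfloor$. Then
$$\beta_n^{\,n}=\kappa^{-1-\varepsilon/2+o(1)}.$$
For large $\kappa$, Theorem 4(c) gives the first condition in (21) at the index $n$, with probability at least $1-C/\ln n$. In normalized variables, the ball in (21) is then contained in $\overline U(x^*,1/\kappa)$. By (20), this ball lies in $\Omega$ except with probability $d/(h\kappa)$. $\square$

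**EXAMPLE 7.** Excluding a null set does not make method (3) itself superlinear. Let $F(x)=x-x^2/2$ on $\mathbf R$, with $x_0=0$ and $\ell_0=1$. For every $b\in(0,1/2)$,

$$\frac{x^*-y_{n+1}}{x^*-y_n}=\frac{x^*+y_n}2\to x^*>0.$$

**EXAMPLE 8.** Let $X=Y=C[0,1]$ and

$$F(u)(s)=u(s)-\int_0^1K(s,t)\,\psi(u(t))\,dt,\qquad \psi(t)=\int_0^t\theta\,w(\theta)\,d\theta.$$

Here $K\in C^\infty([0,1]^2)$ with $0<K\le1$, and $w$ is any continuous function with $|w|\le1$. For $x_0=0$ we have $F'(0)=I$, and (5) holds with $\ell_0=1$. If $w$ is not Hölder continuous on any interval, constant functions $u$ show that (7) and all its Hölder variants fail.

For $\|b\|<\eta=0.48$, Theorem 1 gives the error bound $2.4\cdot0.8^n$. To apply Theorem 4, let $\Pi$ be polynomial interpolation at $d$ Chebyshev nodes. For $\|u\|\le1$ and every $p$,

$$\|(I-\Pi)(F'(u)-I)\|\le\max_t\|(I-\Pi)K(\cdot,t)\|=O(d^{-p}).$$

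Thus (8) holds with $d_j=2^{o(j)}$. For solutions outside a shy set, the error after $n$ evaluations is almost surely at most $n^{-(1/2-o(1))n}$, however poor the modulus of continuity of $w$ may be.

## 3. OPTIMALITY ANALYSIS

The lower bounds already hold for scalar equations. Let $X=Y=D=\mathbf R$, $x_0=0$, $\ell_0=1$ and $\eta=h\in(0,1/2)$. Denote by $\mathcal C$ the class of $C^1$ functions with $F(0)=0$ and $|F'(x)-1|\le|x|$. Each of them satisfies (4)–(6) for $|b|\le h$.

A *method* chooses points $x_1,x_2,\dots$, where $x_n$ is a Borel function of $b$, of a random seed, and of the values $F(x_i),F'(x_i)$ for $i<n$. This includes (2), (3), their combinations, and the sequence of evaluation points used in Section 2.

The proof below builds a bounded derivative by stopping a martingale, a classical device (compare [10]). It reveals information one level at a time, as is customary in oracle lower bounds [13].

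**THEOREM 9.** *Fix any method.*

*(a) There is $F\in\mathcal C$ such that, for almost every $b\in[h/2,h]$, almost surely*

$$\liminf_{n\to\infty}\frac{\ln|x_n-x^*|}{n\ln n}\ge-\frac12.$$

*(b) Let $0<\varepsilon<2$. For every $\kappa\ge\kappa_0(h,\varepsilon)$ there is $F\in\mathcal C$, satisfying (7) with $\ell=\kappa$, with the following property. If $b$ is uniform on $[h/2,h]$, then with probability at least $1-C/\ln\ln\kappa$,*

$$|F(x_n)-b|>\frac1\kappa\qquad\text{for all }n\le(2-\varepsilon)\frac{\ln\kappa}{\ln\ln\kappa}.$$

*Here $C$ is an absolute constant. On this event none of these points passes the test (21).*

*(c) There is $F\in\mathcal C$ such that, for $b=3h/4$, the lower limit in (a) is almost surely nonnegative.*

*Proof.* **A random function.** We use levels $k\ge2$, grouped into blocks $2^j\le k<2^{j+1}$, $j\ge1$. For $k$ in block $j$, set

$$\gamma=h/16,\qquad \delta_j=\gamma j^{-2},\qquad a_k=\gamma j^{-3}2^{-j/2},$$

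and let $M_k$ be the least odd integer with $M_k\ge j^6/a_k$.

The only interval of level $2$ is $[h/2,h]$. Each interval of level $k$ has length $L_k$ and is divided into $M_k$ equal closed intervals of level $k+1$. Since $\ln M_k=\frac12\ln k+O(\ln\ln k)$,

$$\ln(1/L_k)\sim\tfrac12k\ln k.\tag{22}$$

Let $\phi(s)=s^2(1-s)^2$ on $[0,1]$, and $\phi=0$ elsewhere. Then $|\phi'|\le1$ and $\phi'$ is $2$-Lipschitz. To each interval $I=[t_I,t_I+L_k]$ of level $k$ attach the term

$$a_k\,\chi_I\,\theta_I\,L_k\,\phi\big((t-t_I)/L_k\big),$$

where the $\theta_I$ are independent and uniform on $[-1,1]$.

The factors $\chi_I$ are defined recursively. Let $H_k$ be the sum of all terms with levels in $[2^j,k)$. Put $\chi_I=1$ if $\max_I|H_k'|\le\delta_j$, and $\chi_I=0$ otherwise. Thus $\chi_I$ depends only on the variables of intervals strictly containing $I$. By induction, every partial sum within block $j$ has derivative bounded by $\delta_j+a_k\le2\delta_j$.

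Let $\Phi_k(t)$ be $t$ plus all terms of level less than $k$. Since $\sum_j2\delta_j\le h/4$, the functions $\Phi_k$ and their derivatives converge uniformly. The limit $\Phi$ is of class $C^1$, and

$$|\Phi_k'-1|\le h/4,\qquad|\Phi'-1|\le h/4.$$

Put $F=\Phi^{-1}$. This function is the identity outside $[h/2,h]$, and satisfies $|F'-1|\le h/2$ inside. Hence $F\in\mathcal C$, and $x^*=\Phi(b)$.

**Progress of the method.** Let $b$ be uniform on $[h/2,h]$, independently of the $\theta_I$ and of the seed. Let $I_k$ be the interval of level $k$ containing $b$. The relative position $s_k$ of $b$ in $I_k$ is uniform on $[0,1]$. Define

$$T_k=\min\{n:F(x_n)\in I_k\},$$

with $\min\emptyset=\infty$. The sequence $T_k$ is nondecreasing. Call level $k$ a *tie* if $T_{k+1}=T_k<\infty$. Call block $j$ *regular* if:

* $\chi_{I_k}=1$ for all its levels;
* $\min\{s_k,1-s_k\}\ge k^{-2}$ for all its levels;
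* it contains at most $2^j/j$ ties.

We claim that, with an absolute constant $C_1$,

$$\Pr\{\text{block }j\text{ is not regular}\}\le C_1j^{-2}.\tag{23}$$

We may assume $j\ge2$. Suppose $k$ is the first level of the block with $\chi_{I_k}=0$. The oscillation of $H_k'$ on $I_k$ is at most
$$2a_k\sum_{i<k}L_k/L_i\le2a_k\le\delta_j/2.$$
Therefore
$$\Big|\sum_{2^j\le i<k}a_i\theta_{I_i}\phi'(s_i)\Big|=|H_k'(b)|\ge\delta_j/2.$$
Given $b$, the summands are independent and centered. Their total variance over the block is at most $2^ja_k^2=\delta_j^2/j^2$. By Kolmogorov's maximal inequality, the first condition fails with probability at most $4j^{-2}$. The second fails with probability at most $2^{1-j}$, by a union bound.

For the third condition, fix $b$, the seed, and all $\theta_I$ with $I\not\subseteq I_k$. These data determine $\Phi_k$, the factor $\chi_{I_k}$, and the interval $\Phi(I_k)=\Phi_k(I_k)$. They also determine $F$ and $F'$ outside that interval. Consequently they determine $T_k$ and, if it is finite, $x_{T_k}$.

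A tie requires $x_{T_k}\in\Phi(I_{k+1})=\Phi_{k+1}(I_{k+1})$. This interval contains $\Phi_{k+1}(b)$ and has length at most $2L_{k+1}$. When $\chi_{I_k}=1$, a tie thus implies

$$\big|x_{T_k}-\Phi_k(b)-a_kL_k\phi(s_k)\theta_{I_k}\big|\le2L_{k+1}.$$

The variable $\theta_{I_k}$ is still uniform on $[-1,1]$, so this event has conditional probability at most $\min\{1,2j^{-6}/\phi(s_k)\}$. Since $\phi(s)\ge\frac14\min\{s,1-s\}^2$, the mean of this bound over $s_k$ is $O(j^{-3})$. By Markov's inequality, the block has more than $2^j/j$ ties with $\chi_{I_k}=1$ with probability $O(j^{-2})$. This proves (23).

Suppose that all blocks $j\ge J$ are regular. At a level that is not a tie, $T_{k+1}\ge T_k+1$. Hence, for $k\ge2^J$,

$$T_k\ge k-2^J-O(k/\ln k),\tag{24}$$

with an absolute implied constant. By the second regularity condition,

$$2|x_n-x^*|\ge|F(x_n)-b|\ge L_kk^{-2}\qquad(n<T_k).\tag{25}$$

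**Part (a).** By (23), almost surely all but finitely many blocks are regular. Fix $\varepsilon>0$ and take $k=\lceil(1+\varepsilon)n\rceil$. By (24), $n<T_k$ for large $n$. Then (22) and (25) show that the lower limit is at least $-(1+\varepsilon)/2$. Let $\varepsilon\to0$. Fubini's theorem provides a fixed choice of the $\theta_I$ with the required property.

**Part (b).** Let $K$ be the largest level with $1/L_K\le\kappa$. By (22), $K\sim2\ln\kappa/\ln\ln\kappa$. Use $F=\Phi_K^{-1}\in\mathcal C$. Its derivative has Lipschitz constant at most

$$(8/7)^3\sum_{k<K}2a_k/L_k\le3\gamma/L_K\le\kappa.$$

The proofs of (23)–(25) apply unchanged when only levels below $K$ are considered. Take $J=\lfloor\frac12\log_2K\rfloor$ and $k=\lfloor(1-\varepsilon/4)K\rfloor$. All blocks $j\ge J$ are regular with probability at least $1-C/\ln\ln\kappa$. On that event, for large $\kappa$,

$$T_k>(2-\varepsilon)\frac{\ln\kappa}{\ln\ln\kappa},\qquad L_kk^{-2}=\kappa^{-1+\varepsilon/4+o(1)}>\frac1\kappa.$$

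Apply (25), and choose the $\theta_I$ so that the probability is at least its average.

**Part (c).** Change the construction by taking $a_k=\gamma/j$, with $M_k$ defined from $a_k$ as before. Put $\chi_I=1$ exactly when $b=3h/4$ belongs to $I$. Since each $M_k$ is odd, $s_k=1/2$ for all $k$.

As $\phi'(1/2)=0$, the term of level $k$ has derivative bounded by $2a_k|t-b|/L_k$ on $I_k$, and zero elsewhere. On $I_k$ we have $2|t-b|/L_k\le1$. Summing a geometric series, we find that the derivatives of all terms of level at least $k$ have total modulus at most $2a_k$. Since $a_k\le\gamma$ and $a_k\to0$, we again have $F\in\mathcal C$.

The first two regularity conditions now hold automatically, and a tie has probability at most $32j^{-6}$. Thus (23)–(25) remain valid. This time $\ln(1/L_k)=O(k\ln\ln k)$, so the argument of part (a) gives a nonnegative lower limit. $\square$

## 4. CONCLUSION

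For finite systems, the hypotheses under which [1] obtains linear convergence already allow the rate $n^{-(1/2-o(1))n}$ for almost every admissible right-hand side. The linear bound is retained for all of them, and no derivative other than $F'(x_0)$ is evaluated. The exponent $1/2$ does not depend on the dimension. It cannot be increased even for scalar $C^1$ equations with derivatives available, and the exceptional set cannot be removed.

When the Lipschitz condition also holds, the number of steps needed to pass the test (21) for most right-hand sides falls from order $\ln\kappa$ to $(2+o(1))\ln\kappa/\ln\ln\kappa$. The constant $2$ is optimal for that test.

In infinite dimensions, the exponent $1/2$ has been obtained only under (8) with $d_j=2^{o(j)}$, and for interior solutions outside a shy set. The best exponent under slower finite-rank approximation is not determined here.
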